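\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Example}{Example}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\F{{\mathcal F}}
\def\Ex{{\mathcal E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{On the Arithmetic of Partitioning Classification\\
from Privatised Data on a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the convergence rate of the cubic partitioning
classifier depends on the position of the subspace that carries the inputs. We
assume the Lipschitz and margin conditions, and a density bounded from above and
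from below on a ball of a $k$ dimensional subspace of $\R^d$. For observable
data the optimal exponent is reached on every subspace. Under local differential
privacy this fails, and the exponent is governed by the arithmetic of the
subspace. We determine it, with the best bandwidth, for every algebraic subspace
and for almost every subspace. It is an explicit function of a ratio between the
rational and the real rank of the coordinate functions. If the margin exponent
exceeds $1/k$, then the private rule misses the minimax rate by a power of the
sample size on almost every subspace, and no other partition into well-shaped
convex cells does better on a randomly placed subspace. For a residual set of
subspaces the rule has no exponent at all. The loss is not caused by the privacy
mechanism: pooling neighbouring cubes of the same privatised data is minimax
optimal on every subspace.
\end{abstract}

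\section{Introduction}

The partitioning rule cuts $\R^d$ into cubes of side $h$ and takes a majority
vote in each cube \citep{DGL96}. It is easily made $\alpha$-locally
differentially private (LDP), by letting the data holders add Laplace noise to
their votes \citep{BB19,BGW21}. Suppose that the Lipschitz condition, the margin
condition with exponent $\gamma$ and the strong density assumption (SDA) hold.
Then the excess error probability is of order $n^{-(1+\gamma)/(2+d)}$ for
observable data \citep{KK07} and $(n\alpha^2)^{-(1+\gamma)/(2+2d)}$ for
privatised data, and both rates are minimax optimal \citep{AT07,BB19}.

\citet{CGTW} replaced the SDA by combined margin and density conditions. They
also allowed the input distribution to be a mixture of a discrete part and a
part with a density on an unknown subspace. In their bounds the dimension of
this subspace, denoted there by $d_a$ and here by $k$, takes the place of $d$.
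This suggests that a fixed grid works equally well wherever the subspace lies.
We ask whether this is true in the most favourable case, when the density on the
subspace is bounded from above and from below.

For observable data it is true, and for privatised data it is not. Let $X$ be
uniform on the unit disc of a plane in $\R^3$, and let the regression function
be linear, so that $\gamma=1$. On the plane $x_3=2x_1+x_2$ the private rule
reaches the minimax rate $n^{-1/3}$. On the plane $x_3=\sqrt2\,x_1+x_2$ its rate
is exactly $n^{-3/10}$, even with the best bandwidth, for all but three
directions of the decision boundary. An irrational subspace clips the corners of
many cubes, and in a clipped cube the votes are drowned by a noise whose size
does not depend on the cube.

Our main result, Theorem \ref{thm:main}, computes this effect. We attach to a
subspace $V$ an index $\kappa(V)$, defined by linear algebra over $\Q$ and $\R$,
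and show that the rate of the best private cubic rule is
\[
(n\alpha^2)^{-\rho/2+o(1)},\qquad\text{where}\qquad
\frac1\rho=\frac{1}{\min\{\kappa(V),1+\gamma\}}+\frac{k}{1+\gamma}.
\]
This holds for all algebraic subspaces, and for almost all subspaces, which have
$\kappa(V)=1+1/k$. We also show that some Diophantine hypothesis is needed, and
that other convex cells do not remove the loss.

The closest earlier results are the upper bounds of \citet{CGTW}. They are
conditional on an exponent $\gamma_2$, and we shall see that $\gamma_2$ is
limited by the position of the subspace. \citet{GKW26} proved the upper bound
$n^{-(1+\gamma)/(2(1+\gamma+d))}$ for a private rule on the Voronoi cells of
public prototypes. Without privacy, \citet{SN06} showed that dyadic trees adapt
to the dimension of the support, and \citet{BPS26} related the rates of local
regression to the shape of the cells. The cells that a cubic grid induces on a
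subspace form a multigrid in the sense of \citet{dB81}, and Diophantine
conditions are familiar in the study of such patterns \citep{HKSW16}. We know of
no earlier result in which the rate of a classifier depends on the arithmetic of
the support, nor of a formula for the share of small cells in a multigrid, which
is our main tool.

The paper is organised as follows. Section \ref{sec:obs} fixes the model and
treats observable data. Section \ref{sec:priv} contains the results for
privatised data, which are discussed in Section \ref{sec:disc}. All proofs are
given in the Appendix.

\section{Observable data on a subspace}\label{sec:obs}

Let $(X,Y)$ take values in $\R^d\times\{\pm1\}$, let $\mu$ be the distribution
of $X$, and put $m(x)=\EXP[Y\mid X=x]$. The Bayes decision is $D^*=\sign m$,
where $\sign0=1$. The expected excess error probability of a rule $D_n$ based on
$n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ is
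\begin{equation}\label{eq:excess}
\Ex(D_n)=\EXP\{L(D_n)\}-L^*=\int|m(x)|\,\PROB\{D_n(x)\ne D^*(x)\}\,\mu(dx),
\end{equation}
see \citet[Theorem 2.2]{DGL96}.

Fix integers $1\le k<d$, an exponent $0<\gamma\le1$ and a constant $K\ge4k$. Let
$S$ be a closed ball of radius one in a $k$ dimensional affine subspace, and let
$\lambda$ denote $k$ dimensional volume. The class $\F(S)$ consists of the
distributions of $(X,Y)$ with the following properties.
\begin{itemize}
\item We have $\mu=\mu_a+\mu_s$. Here $\mu_a$ has a density between $1/K$ and
$K$ with respect to the uniform distribution on $S$, and $\mu_s$ is zero or
discrete with atoms of mass at least $1/K$.
\item The \emph{Lipschitz condition} holds: $|m(x)-m(y)|\le K\|x-y\|$.
\item The \emph{margin condition} holds: $\mu\{0<|m|\le t\}\le Kt^\gamma$ for
all $t>0$.
\end{itemize}
The restriction to $\gamma\le1$ is natural, since otherwise $m$ could not change
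sign on $S$. For a linear subspace $V$ we write $\F(V)$, and take $S$ to be the
unit ball of $V$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that
do not depend on $n$, on $h$, or on the distribution within the class.
Statements on rates refer to large $n$.

Let $A_{h,1},A_{h,2},\dots$ be the translates of $(0,h]^d$ by $h\Z^d$, and let
$A_h(x)$ be the one containing $x$. The partitioning rule is
\[
D_n(x)=\sign\nu_n(A_h(x)),\qquad
\nu_n(A)=\frac1n\sum_{i=1}^nY_i\IND_{\{X_i\in A\}}.
\]
The first theorem, proved in Appendix \ref{app:obs}, serves for comparison. It
shows that the exponent of \citet{AT07} is reached in every position.

\begin{theorem}\label{thm:obs}
Let $h=n^{-1/(2+k)}$. Uniformly in $S$ and over $\F(S)$, we have
$\Ex(D_n)\lesssim n^{-(1+\gamma)/(2+k)}$ if $\gamma<1$, and
$\Ex(D_n)\lesssim n^{-2/(2+k)}\log n$ if $\gamma=1$.
\end{theorem}

\section{Privatised data on a subspace}\label{sec:priv}

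Fix $0<\alpha\le1$. As in \citet{CGTW}, the $i$th data holder releases
\[
Z_{i,j}=Y_i\IND_{\{X_i\in A_{h,j}\}}+\sigma_Z\zeta_{i,j},\qquad j=1,2,\dots,
\]
where the $\zeta_{i,j}$ are independent centred Laplace variables of variance
one and $\sigma_Z=2\sqrt2/\alpha$. The conditional probability of any event
about the release changes by a factor of at most $e^\alpha$ when $(X_i,Y_i)$ is
changed, so the mechanism is $\alpha$-LDP. The private partitioning rule is
\[
\widetilde D_n(x)=\sign\widetilde\nu_n(A_h(x)),\qquad
\widetilde\nu_n(A_{h,j})=\frac1n\sum_{i=1}^nZ_{i,j}.
\]
We study its risk when the bandwidth is chosen with full knowledge of $V$,
\[
R_n(V)=\inf_{h>0}\ \sup_{\F(V)}\Ex(\widetilde D_n).
\]
Throughout, we use the notation
\[
\sigma=\frac{\sigma_Z}{\sqrt n}=\sqrt{\frac{8}{n\alpha^2}},\qquad
\theta=\frac{\sigma}{h^k},\qquad
\rho(t)=\frac{(1+\gamma)\,t}{1+\gamma+kt}.
\]
The function $\rho$ is strictly increasing, and
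\begin{equation}\label{eq:balance}
h=\sigma^{\rho(t)/(1+\gamma)}\qquad\text{gives}\qquad
h^{1+\gamma}=\theta^{\,t}=\sigma^{\rho(t)}.
\end{equation}

We first record the benchmark. Let the \emph{pooled rule} $\widehat D_n(x)$ be
the sign of the sum of $\widetilde\nu_n$ over the $3^d$ cubes that are equal or
adjacent to $A_h(x)$. Overlapping windows were already used by \citet{BB19}, and
the next theorem adapts their result to our class, see Appendix
\ref{app:bench}.

\begin{theorem}\label{thm:bench}
Let $h=\sigma^{1/(1+k)}$. Uniformly in $S$ and over $\F(S)$, we have
$\Ex(\widehat D_n)\lesssim\sigma^{\rho(1+\gamma)}=\sigma^{(1+\gamma)/(1+k)}$.
Every rule based on a sequentially interactive $\alpha$-LDP mechanism has
maximal risk $\gtrsim\sigma^{\rho(1+\gamma)}$ over $\F(S)$.
\end{theorem}

Thus the minimax rate does not depend on the subspace. To describe how $R_n(V)$
does, let $\ell_1,\dots,\ell_d$ be the coordinate functions of $\R^d$, regarded
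as linear forms on $V$. For $I\subseteq\{1,\dots,d\}$, let $\rk I$ and
$\rk_\Q I$ be the dimensions of the real and of the rational span of
$\{\ell_i:i\in I\}$. Clearly $\rk I\le\rk_\Q I$. As in matroid theory, a
nonempty set $I$ is \emph{connected} if it cannot be split into two nonempty
parts with $\rk I=\rk I_1+\rk I_2$. We define the \emph{index} of $V$ by
\begin{equation}\label{eq:kappa}
\kappa=\kappa(V)=\min\left\{\frac{\rk_\Q I}{\rk I}:\
I\text{ is connected and }\rk_\Q I>\rk I\right\},\qquad\min\emptyset=\infty.
\end{equation}
We always have $\kappa\ge1+1/k$. Moreover, $\kappa=\infty$ if and only if $V$ is
\emph{rational}, that is, spanned by rational vectors. Let us consider three
examples.

\begin{Example}\label{ex:gen}
We say that $V$ is in \emph{general position} if any $k$ of the forms $\ell_i$
are independent over $\R$ and all $d$ of them are independent over $\Q$. Almost
every $V$ is in general position. Here $\rk_\Q I=|I|$, $\rk I=\min\{|I|,k\}$,
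and all sets with more than $k$ elements are connected. Hence $\kappa=1+1/k$.
\end{Example}

\begin{Example}\label{ex:planes}
The planes $x_3=2x_1+x_2$, $x_3=\sqrt2\,x_1$ and $x_3=\sqrt2\,x_1+x_2$ of $\R^3$
have index $\infty$, $2$ and $3/2$, respectively. The last one is in general
position.
\end{Example}

\begin{Example}
The index need not be of the form $1+1/j$. Let $V\subset\R^{12}$ have the
coordinates $y_i$ and $y_i+(1+i\sqrt2+i^2\sqrt3)\,y_0$ for $i=1,\dots,6$, where
$(y_0,\dots,y_6)\in\R^7$. Apart from singletons, the connected sets are the
unions of $j\ge2$ of these pairs. They have $\rk=j+1$ and
$\rk_\Q=j+\min\{j,3\}$, so $\kappa=9/7$.
\end{Example}

For $q\in\Z^d$ put $\ell_q=\sum_iq_i\ell_i$. We call $V$ \emph{Diophantine} if
for every $\delta>0$ there is a $c>0$ such that
\begin{equation}\label{eq:dioph}
\|\ell_q\|\ge c\prod_{i\notin B}\max\{1,|q_i|\}^{-1-\delta}
\qquad\text{whenever }\ell_q\ne0\text{ and }\rk B=|B|.
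\end{equation}
The following lemma, proved in Appendix \ref{app:dioph}, covers the examples.

\begin{lemma}\label{lem:dioph}
Almost every subspace is Diophantine. So is every subspace spanned by vectors
with algebraic coordinates.
\end{lemma}

The index measures how much of $V$ lies in small cells. For $x\in V$ and for a
ball $U$ of $V$, put
\[
v(x)=\lambda(A_1(x)\cap V),\qquad
H_U(s)=\frac{\lambda\{x\in U:v(x)\le s\}}{\lambda(U)}.
\]

\begin{lemma}\label{lem:cells}
If $\kappa=\infty$, then $v\gtrsim1$ almost everywhere. Let now $V$ be
Diophantine with $\kappa<\infty$, and let $0<\beta<1$. There is an $s_0>0$ such
that, uniformly over all balls $U$ of $V$ of radius $N\ge1$,
\begin{align}
H_U(s)&\lesssim(s^\kappa+sN^{-\beta})\log^d(2/s)&&\text{if }0<s\le1,
\label{eq:Hup}\\
H_U(s)&\gtrsim s^\kappa&&\text{if }0<s\le s_0\text{ and }
s^{\kappa-1}\ge N^{-\beta}.\label{eq:Hlow}
\end{align}
If $V$ is also in general position, then \eqref{eq:Hup} holds without the
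logarithmic factor.
\end{lemma}

The main steps of the proof, given in Appendix \ref{app:cells}, are as follows.
We look at the grid hyperplanes that pass close to the centroid of a cell. A
connected family of them whose linear relations are all rational has a common
point, and so it cannot enclose the centroid. Hence at almost every scale the
family of close hyperplanes has $\rk_\Q\ge\kappa\,\rk$. The real rank controls
the volume of the cell, while the rational rank controls how often such a cell
occurs, and integration over the scales gives \eqref{eq:Hup}. Conversely, every
set admitted in \eqref{eq:kappa} does enclose small cells, which gives
\eqref{eq:Hlow}.

Our main result is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $V$ be Diophantine and put $\tau=\min\{\kappa(V),1+\gamma\}$. Then
\[
\sigma^{\rho(\tau)}\ \lesssim\ R_n(V)\ \le\ \sigma^{\rho(\tau)-o(1)},
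\]
and the upper bound is attained by $h=\sigma^{\rho(\tau)/(1+\gamma)}$.
Furthermore:
\begin{enumerate}
\item[(a)] The factor $\sigma^{-o(1)}$ can be replaced by $O(\log^dn)$ if
$\kappa<1+\gamma$. It can be replaced by a constant if $V$ is rational, or if
$V$ is in general position and $\gamma>1/k$.
\item[(b)] Let $\gamma=1$ and $\kappa<2$. Let $X$ be uniform on $S$ and let
$m(x)=\langle e,x\rangle$ on $S$, where $e\in V$ is a unit vector and no nonzero
$\ell_i$ is proportional to $\langle e,\cdot\rangle$. Then
$\inf_h\Ex(\widetilde D_n)\gtrsim\sigma^{\rho(\kappa)}$ for this single
distribution.
\end{enumerate}
\end{theorem}

In particular, if $\gamma>1/k$, then for almost every subspace
\begin{equation}\label{eq:generic}
R_n(V)\asymp(n\alpha^2)^{-\frac{(1+\gamma)(k+1)}{2k(k+2+\gamma)}},
\end{equation}
which is polynomially slower than the minimax rate. For $\gamma=1$, the three
planes of Example \ref{ex:planes} have the rates $n^{-1/3}$, $n^{-1/3+o(1)}$ and
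$n^{-3/10}$.

This does not contradict the private bound of \citet{CGTW}. With
$f_h(x)=\mu_a(A_h(x))/h^k$, as in their proofs, that bound assumes
\[
\int\IND_{\{0<f_h|m|\le t\}}\,f_h^{-1}\,d\mu_a\le c_2\,t^{\gamma_2}
\]
for all $t>0$ and all small $h$, and it gives the minimax rate if
$\gamma_2\ge\gamma$. Apply \eqref{eq:Hlow} to a ball in $S$ on which $m\ne0$,
rescaled by $1/h$, and let $h\to0$. For small $t$ the integral is then
$\gtrsim t^{\kappa-1}$. So $\gamma_2\le\kappa-1$, and on almost every subspace
$\gamma_2\le1/k$, even for a constant density.

The formula of Theorem \ref{thm:main} cannot be extended to all subspaces, as
the next theorem shows. Its proof is in Appendix \ref{app:baire}.

\begin{theorem}\label{thm:baire}
For every $V$ we have
$\sigma^{\rho(1+\gamma)}\lesssim R_n(V)\lesssim\sigma^{\rho(1)}$. For a residual
set of $k$ dimensional subspaces $V$,
\[
\liminf_{n\to\infty}\frac{\log R_n(V)}{\log\sigma}
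=\rho(1)=\frac{1+\gamma}{1+\gamma+k},\qquad
\limsup_{n\to\infty}\frac{\log R_n(V)}{\log\sigma}
=\rho(1+\gamma)=\frac{1+\gamma}{1+k}.
\]
\end{theorem}

Finally, one may hope to do better with cells other than cubes. Call a partition
of $\R^d$ into convex Borel sets \emph{$(h,\Gamma)$-regular} if every cell
contains a ball of radius $h/\Gamma$ and has diameter at most $\Gamma h$.
Voronoi partitions of lattices are examples. The mechanism and the rule
$\widetilde D_n$ are defined as before. Our last theorem is proved in Appendix
\ref{app:convex}.

\begin{theorem}\label{thm:convex}
Let $\gamma>1/k$ and $\Gamma\ge1$. For every large $n$ and every $h>0$ there is
a distribution in $\F(V)$ with the following property. Move it by a uniformly
random rotation, followed by an independent translation that is uniform on the
unit ball of $\R^d$. Then, for every $(h,\Gamma)$-regular partition, the average
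of $\Ex(\widetilde D_n)$ over the motion is at least $c\,\sigma^{\rho(1+1/k)}$,
where $c>0$ depends only on $d$, $\gamma$ and $\Gamma$.
\end{theorem}

Hence no regular partition, deterministic or random, improves on
\eqref{eq:generic} uniformly over the positions of the subspace.

\section{Discussion}\label{sec:disc}

We investigated how the position of the input subspace affects partitioning
classification. Without privacy the noise in a cell shrinks with the cell, and
small cells are harmless. Under privacy the noise is the same in all cells, so
the rate reflects the share of small cells. For Diophantine subspaces we
expressed this share by the index $\kappa(V)$. The private rule reaches the
minimax exponent exactly when $\kappa(V)\ge1+\gamma$. In the standard case
$\gamma=1$ this fails for almost every subspace of dimension at least two. When
the inputs may satisfy linear constraints, the privatised cells should therefore
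be pooled before the sign is taken. This needs no new release of data.

We treated binary labels only. We did not determine the exact lower order factor
in Theorem \ref{thm:main} in all cases, and we do not know how far nonconvex
cells can improve on Theorem \ref{thm:convex}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:obs}}\label{app:obs}

We begin with some facts that are also used later. Put $\nu(A)=\int_Am\,d\mu$
and $C_1=6K\sqrt d$. If $|m(x)|\ge C_1h$ and $A\ni x$ has diameter at most
$3\sqrt d\,h$, then the Lipschitz condition gives
\begin{equation}\label{eq:signal}
\nu(A)\,\sign m(x)\ge\mu(A)\,|m(x)|/2.
\end{equation}
Given $u_0\ge C_1h$, the set $\{|m|\le u_0\}$ contributes $O(u_0^{1+\gamma})$ to
\eqref{eq:excess}. We split the rest into the \emph{layers}
\[
M_u=\{u<|m|\le2u\},\qquad u\in\{u_0,2u_0,4u_0,\dots\},\quad u<1.
\]
Take a maximal $u/K$-separated subset of $M_u\cap S$. The open balls of radius
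$u/(2K)$ around its points are disjoint, lie in $\{0<|m|\le3u\}$, and have
probability $\gtrsim u^k$. By the margin condition,
\begin{equation}\label{eq:cover}
M_u\cap S\text{ is covered by }O(u^{\gamma-k})\text{ balls of radius }u
\text{ centred in }S.
\end{equation}

\begin{proof}[Proof of the theorem]
Take $u_0=C_1h$, and let $x\in M_u$ and $A=A_h(x)$. The variance of $\nu_n(A)$
is at most $\mu(A)/n$. By \eqref{eq:signal} and Chebyshev's inequality, the rule
errs at $x$ with probability at most $4/(n\mu(A)m(x)^2)$. So $A\cap M_u$
contributes $O(1/(nu))$ to \eqref{eq:excess}.

A $k$ dimensional ball of radius $u\ge h$ meets $O((u/h)^k)$ cubes, there are at
most $K$ atoms, and $u^\gamma h^{-k}\ge1$. By \eqref{eq:cover}, only
$O(u^\gamma h^{-k})$ cubes have $\mu(A\cap M_u)>0$. Since $1/(nh^k)=h^2$, we get
$\Ex(D_n)\lesssim h^{1+\gamma}+h^2\sum_uu^{\gamma-1}$. The sum is
$O(h^{\gamma-1})$ if $\gamma<1$, and $O(\log n)$ if $\gamma=1$.
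\end{proof}

\subsection{Proof of Theorem \ref{thm:bench}}\label{app:bench}

\begin{proof}
\emph{Upper bound.} From now on $u_0=\max\{C_1h,\theta\}$. Let $A$ be the cube,
or the union of $3^d$ cubes, whose noisy vote $\widetilde\nu_n(A)$ decides at
$x$. This vote is an average of $n$ independent variables with mean $\nu(A)$ and
fourth central moment $O(\sigma_Z^4)$. Hence
$\EXP(\widetilde\nu_n(A)-\nu(A))^4\lesssim\sigma^4$. By \eqref{eq:signal}, for
both $\widetilde D_n$ and $\widehat D_n$,
\begin{equation}\label{eq:point}
\PROB\{\text{the rule errs at }x\}\lesssim
\min\left\{1,\left(\frac{\sigma}{\mu(A)|m(x)|}\right)^4\right\}
\qquad\text{if }|m(x)|>u_0.
\end{equation}
Therefore the points of the layers at which $\mu(A)\ge ch^k$ contribute at most
a constant times
\begin{equation}\label{eq:heavy}
\sum_uu^{1+\gamma}\left(\frac{\theta}{cu}\right)^4\lesssim
c^{-4}\,\theta^{1+\gamma}.
\end{equation}
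For the pooled rule, $A$ contains the open ball of radius $h$ around $x$, so
$\mu(A)\gtrsim h^k$ on the whole support of $\mu$. Thus
$\Ex(\widehat D_n)\lesssim h^{1+\gamma}+\theta^{1+\gamma}$, and $\theta=h$ for
the stated bandwidth.

\emph{Lower bound.} For small $r$, the ball $S$ contains
$2\lceil r^{\gamma-k}\rceil\le4r^{\gamma-k}$ disjoint open balls of radius $r$.
Given any such balls, with centres $x_j$, and any signs $\xi_j$, let $X$ be
uniform on $S$ and
\begin{equation}\label{eq:tents}
m(x)=\sum_j\xi_j\,(r-\|x-x_j\|)_+.
\end{equation}
This function is $1$-Lipschitz, and
$\mu\{0<|m|\le t\}\le4r^\gamma\min\{1,kt/r\}\le4kt^\gamma$. So the distribution
belongs to $\F(S)$. The integral of $|m|$ over one ball is $r^{k+1}/(k+1)$. This
is also the total variation distance between two distributions that differ in
one sign.

By \citet[Theorem 1]{DJW18} and the chain rule, if two distributions are at
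total variation distance $t$, then the Kullback--Leibler divergence between the
laws of the privatised samples is at most $4n(e^\alpha-1)^2t^2$. For
$r=c\,\sigma^{1/(1+k)}$ with a small $c$, this is at most $1/2$. Assouad's lemma
now bounds the maximal risk from below by a constant times
$r^{\gamma-k}r^{k+1}=r^{1+\gamma}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dioph}}\label{app:dioph}

\begin{proof}
It suffices to consider $|B|=k$, since enlarging $B$ strengthens
\eqref{eq:dioph}. Write $\ell_i=\sum_{b\in B}a_{ib}\ell_b$ for $i\notin B$. Then
$\|\ell_q\|\asymp\max_{b\in B}|q_b+\sum_{i\notin B}q_ia_{ib}|$. The $a_{ib}$ are
the coordinates of $V$ in a standard chart of the Grassmannian, and they are
algebraic if $V$ is. So it is enough to show the following for almost every, and
for every algebraic, $a\in\R^{d-k}$: for all integers $q_0,q_1,\dots,q_{d-k}$,
\begin{equation}\label{eq:scalar}
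q_0+\sum_{i\ge1}q_ia_i\ne0\quad\Longrightarrow\quad
\Big|q_0+\sum_{i\ge1}q_ia_i\Big|\gtrsim
\prod_{i\ge1}\max\{1,|q_i|\}^{-1-\delta}.
\end{equation}
The product is summable over $\Z^{d-k}$. Hence \eqref{eq:scalar} holds for
almost every $a$ by the Borel--Cantelli lemma.

\citet[Theorem 2]{Sch70} proved that if $a_1,\dots,a_p$ are real algebraic and
$1,a_1,\dots,a_p$ are independent over $\Q$, then
$\dist(\sum_iq_ia_i,\Z)\,|q_1\cdots q_p|^{1+\delta}<1$ has only finitely many
solutions in nonzero integers. Applied to all subfamilies, this gives
\eqref{eq:scalar} in the independent case.

For general algebraic $a$, reorder so that $|q_1|\ge|q_2|\ge\cdots$, and select
greedily from $1,a_1,a_2,\dots$ a rational basis $1,a_{i_1},\dots,a_{i_p}$. The
number $a_{i_j}$ occurs only in the expansions of the $a_i$ with $i\ge i_j$. So,
with a common denominator $Q$,
\[
Q\Big(q_0+\sum_{i\ge1}q_ia_i\Big)=q_0'+\sum_{j=1}^pq_j'a_{i_j},\qquad
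q_0',q_j'\in\Z,\quad|q_j'|\lesssim|q_{i_j}|.
\]
There are finitely many orderings, and \eqref{eq:scalar} follows from the
independent case.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cells}}\label{app:cells}

\begin{proof}
Forms that vanish on $V$ affect neither the cells nor $\kappa$, so we discard
them. Every nonempty index set splits into connected \emph{components} whose
real spans form a direct sum. Their rational spans then form a direct sum too,
so both ranks are additive over the components.

\emph{Step 1: the shape of a cell.} Let $P$ be the closure of a cell
$A_{1,j}\cap V$ of positive volume, and let $x_0$ be its centroid. Put
$\Delta_i=\dist(\ell_i(x_0),\Z)\in(0,1/2]$. We use Minkowski's inclusion
\citep{BF34},
\begin{equation}\label{eq:mink}
-(P-x_0)\subseteq k\,(P-x_0).
\end{equation}
For $x\in P$ it shows that both points $x_0\pm(x-x_0)/k$ lie in $P$. Hence
\begin{equation}\label{eq:inbox}
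\dist(\ell_i(x),\Z)\le(k+1)\Delta_i\qquad\text{for all }x\in P.
\end{equation}

Go through the forms in increasing order of $\Delta_i$. Let $B$ be the set of
those outside the real span of their predecessors, and $J\supseteq B$ the set of
those outside the rational span of their predecessors. Each $\ell_i$ is a
combination, with bounded coefficients, of the $\ell_b$ with $b\in B$ and
$\Delta_b\le\Delta_i$. So for a small constant $c$, the cell $P$ contains all
points $x_0+y$ with $|\ell_b(y)|\le c\Delta_b$ for $b\in B$. Thus
\begin{equation}\label{eq:vol}
\Pi:=\prod_{b\in B}\Delta_b\lesssim\lambda(P).
\end{equation}

Put $I(t)=\{i:\Delta_i\le t\}$. For a large constant $M$, call $t\in(0,1)$
\emph{good} if $t<1/M$ and no $\Delta_i$ lies in $(t,Mt]$. The other values of
$t$ have measure at most $(d+1)\log M$ with respect to $dt/t$. We claim that
\begin{equation}\label{eq:claim}
\text{for good }t,\text{ every component }I'\text{ of }I(t)\text{ satisfies }
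\rk_\Q I'>\rk I'.
\end{equation}
Suppose that $\rk_\Q I'=\rk I'$. Then the real linear relations among the
$\ell_i$, $i\in I'$, have a basis of integer vectors $q$. We fix such a basis in
advance for each of the finitely many possible $I'$. For $i\in I'$ write
$\ell_i(x_0)=z_i+e_i$ with $z_i\in\Z$ and $|e_i|=\Delta_i$. For a basis relation
$q$, the number $\sum q_ie_i=-\sum q_iz_i$ is an integer of modulus less than
$\|q\|_1/M$. It therefore vanishes if $M$ is large.

So $(e_i)$ satisfies all relations among the forms of $I'$. As $I'$ is a
component, there is a $y\in V$ with
\[
\ell_i(y)=e_i\ \ (i\in I'),\qquad\ell_i(y)=0\ \ (i\in I(t)\setminus I'),\qquad
\|y\|\le C_0t,
\]
where $C_0$ depends only on $V$. Let $M\ge\max\{2k+1,2kC_0\}$. Then
$x_0+2ky\in P$. Indeed, at this point the forms of $I'$ take the values
$z_i+(2k+1)e_i$, the other forms of $I(t)$ are unchanged, and each remaining
form has moved by at most $Mt<\Delta_i$. By \eqref{eq:mink}, also $x_0-2y\in P$.
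But for $i\in I'$ the value $\ell_i(x_0-2y)=z_i-e_i$ lies on the wrong side of
$z_i$. This contradiction proves \eqref{eq:claim}.

By the greedy choice, $\rk I(t)=|B\cap I(t)|$ and $\rk_\Q I(t)=|J\cap I(t)|$.
Therefore
\[
\log\frac1\Pi=\int_0^1\rk I(t)\,\frac{dt}t,\qquad
\log\frac1{\prod_{i\in J}\Delta_i}=\int_0^1\rk_\Q I(t)\,\frac{dt}t.
\]
If $\kappa=\infty$, then $I(t)$ is empty for good $t$. So $\Pi\gtrsim1$, and
\eqref{eq:vol} gives the first assertion of the lemma. If $\kappa<\infty$, then
\eqref{eq:claim} and additivity give $\rk_\Q I(t)\ge\kappa\,\rk I(t)$ for good
$t$, whence
\begin{equation}\label{eq:key}
\prod_{i\in J}\Delta_i\lesssim\Pi^\kappa.
\end{equation}

\emph{Step 2: the upper bound.} Let $B\subseteq J$ be index sets that are
independent over $\R$ and over $\Q$, respectively. For $0<\varepsilon_i\le1$
consider the set
$T=\{x\in V:\dist(\ell_i(x),\Z)\le\varepsilon_i\text{ for all }i\in J\}$. We
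show that
\begin{equation}\label{eq:box}
\lambda(T\cap U)\lesssim N^k\Big(\prod_{i\in J}\varepsilon_i
+N^{-\beta}\prod_{b\in B}\varepsilon_b\Big).
\end{equation}
If $\prod_{i\in J\setminus B}\varepsilon_i<N^{-\beta}$, we enlarge these
$\varepsilon_i$ until equality holds. So it suffices to prove the bound
$N^k\prod_{i\in J}\varepsilon_i$ when
$\prod_{i\in J\setminus B}\varepsilon_i\ge N^{-\beta}$. In this case
\eqref{eq:dioph}, with $1+\delta=1/\beta$, gives $\|\ell_q\|\ge c/N$ for every
nonzero $q\in\Z^J$ with $|q_i|\le1/\varepsilon_i$.

A multiple of a Fej\'er kernel provides a trigonometric polynomial $F_i\ge0$ of
degree at most $1/\varepsilon_i$, with coefficients $O(\varepsilon_i)$, such
that $F_i\ge1$ within distance $\varepsilon_i$ of $\Z$. Fix an integrable
$w\ge0$ on $V$ that is at least one on the unit ball and whose Fourier transform
vanishes outside the ball of radius $c/2$. If $x_U$ is the centre of $U$, then
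\[
\lambda(T\cap U)\le\int_Vw\Big(\frac{x-x_U}N\Big)
\prod_{i\in J}F_i(\ell_i(x))\,\lambda(dx).
\]
Expand the product into the characters $e^{2\pi\mathrm i\ell_q(x)}$. Only $q=0$
contributes, and \eqref{eq:box} follows.

Now let $\lambda(P)\le s$, and take $B$ and $J$ from Step 1. Let $\varepsilon_i$
be $\min\{1/2,(k+1)\Delta_i\}$ rounded up to a power of two, and put
$\varpi=\prod_{b\in B}\varepsilon_b$. By \eqref{eq:inbox}, \eqref{eq:vol} and
\eqref{eq:key},
\[
P\subseteq T,\qquad\varpi\lesssim s,\qquad
\prod_{i\in J}\varepsilon_i\lesssim\varpi^\kappa.
\]
The first index in the ordering belongs to $B$, so all
$\varepsilon_i\ge\varpi$. Thus a given $\varpi$ arises from only
$O(\log^d(2/\varpi))$ sets $T$. Summing \eqref{eq:box} over these sets and over
the dyadic values $\varpi\lesssim s$ gives \eqref{eq:Hup}.

Let $V$ be in general position. We may assume that $s$ is small. By
\eqref{eq:vol}, $\Delta_*=\min_i\Delta_i\lesssim s^{1/k}$. The interval
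$[\Delta_*,M^{d+2}\Delta_*]$ contains a good $t$, and then $|I(t)|\ge k+1$ by
\eqref{eq:claim}. So $P$ lies in one of $\binom d{k+1}$ sets $T$ with $|J|=k+1$
and $\varepsilon_i=Cs^{1/k}$. Now \eqref{eq:box} gives \eqref{eq:Hup} without
the logarithm.

\emph{Step 3: a connected irrational family encloses small cells.} Let $I$
attain the minimum in \eqref{eq:kappa}, and put $p=\rk_\Q I$ and $l=\rk I$. Let
$W_0=\{(\ell_i(x))_{i\in I}:x\in V\}$, so that $W_0^\perp\subset\R^I$ is the
space of real relations. Let $W\supset W_0$ be the orthogonal complement of the
rational relations. Then $\dim W=p>l=\dim W_0$. We claim that
\begin{equation}\label{eq:signs}
\text{there are }b\in W\text{ and }g\in W_0^\perp\text{ with }b_ig_i>0
\text{ for all }i\in I.
\end{equation}
This is related to the criterion of \citet{Zas75} for bounded regions of an
arrangement, but we prove it directly.

Consider the pairs $(b,g)\in W\times W_0^\perp$ with the same pattern of
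positive, negative and zero entries. A nonzero pair exists, namely
$b=g\in W\cap W_0^\perp$. Choose a pair with maximal support $I_1$, and suppose
that $I_2=I\setminus I_1$ is nonempty. Since $I$ is connected, some nonzero form
$\sum_{i\in I_2}g_i'\ell_i$ lies in the span of the forms of $I_1$. Projecting
its coefficient vector orthogonally onto $\{(\ell_i(y))_{i\in I_2}:y\in V\}$
does not change the form. So we may assume that $g_i'=\ell_i(y)$ on $I_2$ for
some $y\in V$. Extend $g'$ to an element of $W_0^\perp$. For small $\eta>0$, the
vectors $b+\eta(\ell_i(y))_{i\in I}$ and $g+\eta g'$ have the same sign pattern
and a larger support. This proves \eqref{eq:signs}.

Choose $B\subset J\subseteq I$ such that $B$ is a real basis and $J$ is a
rational basis of $I$. There are integers $Q\ge1$ and $a_{ij}$ with
$Q\ell_i=\sum_{j\in J}a_{ij}\ell_j$ for $i\in I$. Since $b\in W$, also
$Qb_i=\sum_{j\in J}a_{ij}b_j$. Let $\Omega\subset\R^J$ be a small fixed ball
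around $(b_j/Q)_{j\in J}$, and put
\[
T_\varepsilon=\{x\in V:(\ell_j(x)/Q)_{j\in J}\in\Z^J+\varepsilon\Omega\}.
\]
For $x\in T_\varepsilon$ and $i\in I$ we get $\ell_i(x)=z_i+\varepsilon b_i'$,
where $z_i\in\Z$ and $|b_i'-b_i|\le|b_i|/2$. Let $\varepsilon$ be small and let
$y$ lie in the cell of $x$. By \eqref{eq:signs}, all the numbers
$g_i(\ell_i(y)-z_i)$ are nonnegative. Their sum does not depend on $y$, because
$g$ is a relation, so it equals $\varepsilon\sum g_ib_i'$. Hence
$|\ell_i(y)-z_i|\lesssim\varepsilon$ for all $i\in I$. The cell has bounded
diameter, so $v(x)\lesssim\varepsilon^l$. With $\varepsilon=cs^{1/l}$ and $c$
small, we have $v\le s$ on $T_\varepsilon$.

\emph{Step 4: the lower bound.} Let $\chi$ and $w$ be nonzero smooth functions
with values in $[0,1]$, supported in $\Omega$ and in the unit ball of $V$. The
$\Z^J$-periodisation of $\chi(\cdot/\varepsilon)$ is at most one for small
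$\varepsilon$, and has the Fourier coefficients
$\varepsilon^p\widehat\chi(\varepsilon q)$. Evaluating it at
$(\ell_j(x)/Q)_{j\in J}$ and integrating against $w((x-x_U)/N)$, we get
\[
\lambda(T_\varepsilon\cap U)\ge N^k\varepsilon^p\Big(\widehat\chi(0)\widehat
w(0)-\sum_{q\in\Z^J\setminus\{0\}}|\widehat\chi(\varepsilon q)|\,
|\widehat w(N\ell_q/Q)|\Big).
\]
Choose $\omega$ with $p-l<\omega<(p-l)/\beta$. By \eqref{eq:dioph},
$\|\ell_q\|\gtrsim\|q\|^{-\omega}$. Both transforms decay rapidly, so for every
fixed $j$ the sum is at most a constant times
\[
N^{-j}\sum_q\|q\|^{\omega j}\,|\widehat\chi(\varepsilon q)|\lesssim
(N\varepsilon^\omega)^{-j}\varepsilon^{-p}.
\]
The hypothesis $s^{\kappa-1}\ge N^{-\beta}$ gives
$N\gtrsim\varepsilon^{-(p-l)/\beta}$. So for a large $j$ the sum tends to zero
as $s\to0$, uniformly in $U$. We conclude that
$H_U(s)\gtrsim\varepsilon^p\asymp s^\kappa$ for $s\le s_0$.
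\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Upper bound.} Let $h\le1$ and $\theta\le1$. The set $\{|m|\le u_0\}$ and,
by \eqref{eq:heavy}, the atoms contribute $O(h^{1+\gamma}+\theta^{1+\gamma})$ to
\eqref{eq:excess}. Since $\min\{1,t^4\}\le t$, the bound \eqref{eq:point} shows
that
\begin{equation}\label{eq:percell}
\text{each set }A_{h,j}\cap\{|m|>u_0\}\text{ contributes }O(\sigma).
\end{equation}
So the $O(h^{1-k})$ cubes that meet the relative boundary of $S$ contribute
$O(\theta h)=O(h^{1+\gamma}+\theta^{1+\gamma})$.

If $x\in S$ lies in any other cube $A$, then $A\cap V\subseteq S$ and
$\mu(A)\gtrsim h^kv(x/h)$. For such $x\in M_u$, the bound \eqref{eq:point} is at
most a constant times $\sum_{j\ge0}16^{-j}\IND_{\{v(x/h)\le2^j\theta/u\}}$.
Integrating over the balls of \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:master}
\Ex(\widetilde D_n)\lesssim h^{1+\gamma}+\theta^{1+\gamma}
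+\sum_uu^{1+\gamma}\sum_{j\ge0}16^{-j}\sup_UH_U(2^j\theta/u),
\end{equation}
where $U$ runs over the balls of $V$ of radius $u/h$. Now take $h$ from
\eqref{eq:balance} with $t=\tau$.

If $\kappa=\infty$, then $H_U(s)\lesssim s^3$ for all $s>0$ by Lemma
\ref{lem:cells}. The last term of \eqref{eq:master} is then
$O(\theta^{1+\gamma})$, as required.

Let $\kappa<\infty$. Put $\Lambda=1$ if $V$ is in general position, and
$\Lambda=\log^d(2/\theta)$ otherwise. By \eqref{eq:Hup} and $H_U\le1$, we have
$H_U(s)\lesssim\Lambda(s^\tau+s(h/u)^\beta)$ for all $s\ge\theta$. As
$\tau\le2$, the last term of \eqref{eq:master} is at most a constant times
\begin{equation}\label{eq:last}
\Lambda\sum_u\big(\theta^\tau u^{1+\gamma-\tau}
+\theta h^\beta u^{\gamma-\beta}\big).
\end{equation}
If $\kappa<1+\gamma$, take $\beta=\beta_0:=(1+\gamma)(1-1/\kappa)<\gamma$. Then
$h^\beta=\theta^{\kappa-1}$, and \eqref{eq:last} is
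$O(\Lambda\theta^\kappa)=O(\Lambda\sigma^{\rho(\kappa)})$. If
$\kappa\ge1+\gamma$, then $h=\theta$, and \eqref{eq:last} is
$O(\Lambda\theta^{1+\beta})$ for every $0<\beta<\gamma$. This proves the upper
bound and (a).

\emph{Lower bound, approximation error.} Let $h'\le h$. In any affine subspace,
a ball of radius $h'$ meets $O(1)$ cubes, so one of the resulting convex pieces
occupies a fixed fraction of it. The inradius of a convex body is at least its
volume divided by its surface area, and surface area is monotone on convex
bodies. Therefore
\begin{equation}\label{eq:inball}
\text{every ball of radius }h'\le h\text{ contains a ball of radius }ch'
\text{ that lies in one cell.}
\end{equation}
Take $h'=\min\{h,h_0\}$ and $r=ch'/2$. If the constant $h_0$ is small, then $S$
contains $\lceil r^{\gamma-k}\rceil$ disjoint balls of radius $h'$, because
$\gamma>0$. In each of them we find two disjoint balls of radius $r$ within one
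cell, and we give them opposite signs in \eqref{eq:tents}. A rule that is
constant on cells errs on one ball of every pair. Hence
\begin{equation}\label{eq:bias}
\sup_{\F(V)}\Ex(\widetilde D_n)\gtrsim\min\{h,1\}^{1+\gamma},
\end{equation}
with a constant that does not depend on $V$.

\emph{Lower bound, small cells.} Let $A$ be a cell with $\mu(A)\le\sigma/4$. We
have $\widetilde\nu_n(A)=\nu_n(A)+\sigma\xi$, where $\xi$ is symmetric and
independent of the data, $\EXP\xi^2=1$ and $\EXP\xi^4\le6$. Markov's inequality
gives $\PROB\{|\nu_n(A)|\le\sigma/2\}\ge1/2$, and the Paley--Zygmund inequality
gives $\PROB\{|\xi|>1/2\}\ge3/32$. So each decision on $A$ has probability at
least $3/128$, and
\begin{equation}\label{eq:light}
\Ex(\widetilde D_n)\ge\frac3{128}\int|m(x)|\,
\IND_{\{\mu(A_h(x))\le\sigma/4\}}\,\mu(dx).
\end{equation}

If $\kappa\ge1+\gamma$, the lower bound follows from Theorem \ref{thm:bench}.
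Let $\kappa<1+\gamma$, and let $h_*$ and $\theta_*$ be given by
\eqref{eq:balance} with $t=\kappa$. For $h\ge h_*$ we use \eqref{eq:bias}. For
$h<h_*$ we take $X$ uniform on $S$ and $m\equiv1$. Put $s=c\theta_*$ with a
small $c$, so that $v(x/h)\le s$ implies $\mu(A_h(x))\le\sigma/4$. Fix
$\beta\in(\beta_0,1)$. Since $s^{\kappa-1}\asymp h_*^{\beta_0}$, for large $n$
the hypothesis of \eqref{eq:Hlow} holds for all $N\ge1/(4h_*)$. Applying
\eqref{eq:Hlow} to $U=S/h$ in \eqref{eq:light}, we get
$\Ex(\widetilde D_n)\gtrsim\theta_*^\kappa=\sigma^{\rho(\kappa)}$.

\emph{Proof of (b).} Here $k\ge2$, because $\kappa<2$. For $h<h_*$ we repeat the
last argument on the ball of radius $1/4$ around $e/2$, where $m\ge1/4$. Let
$h\ge h_*$ and $h'=\min\{h,1\}$. Every nonzero $\ell_i$ is nonconstant on the
disc $\{y\in V:\langle e,y\rangle=0,\ \|y\|\le1/2\}$. So, for a small constant
$c$, at least half of this disc satisfies $\dist(\ell_i(y),h\Z)\ge ch'$ for all
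these $i$. For such $y$ the segment $\{y+te:|t|<ch'\}$ lies in one cube, and the
rule errs on one of its halves. By Fubini's theorem,
$\Ex(\widetilde D_n)\gtrsim h'^{\,2}\ge\sigma^{\rho(\kappa)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:baire}}\label{app:baire}

\begin{proof}
The lower bound for every $V$ is contained in Theorem \ref{thm:bench}. Only
$O(h^{-k})$ cubes have positive probability, so \eqref{eq:percell} gives
$\Ex(\widetilde D_n)\lesssim h^{1+\gamma}+\theta$. The upper bound follows from
\eqref{eq:balance} with $t=1$.

By Baire's theorem, it remains to show that for every $j\ge1$ both
\[
G_j=\{V:R_n(V)\le\sigma^{\rho(1+\gamma)-1/j}\text{ for some }n\ge j\},\qquad
G_j'=\{V:R_n(V)\ge\sigma^{\rho(1)+1/j}\text{ for some }n\ge j\}
\]
have dense interior. Let $V_0$ be a rational subspace on which any $k$
coordinates are independent. Such subspaces are dense. The constants below may
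depend on $V_0$, but not on $V$.

\emph{The set $G_j$.} By Lemma \ref{lem:cells}, $v\ge2c_0$ almost everywhere on
$V_0$, for some $c_0>0$. Let $h=\sigma^{1/(1+k)}$. In the upper bound of
Appendix \ref{app:main}, apply \eqref{eq:heavy} to the points with
$v(x/h)>c_0$. This gives, for every $V$,
\[
R_n(V)\lesssim\sigma^{\rho(1+\gamma)}+H_{S/h}(c_0),
\]
where $H$ refers to $V$. Fix $n$, and write $V=OV_0$ with a rotation $O$ tending
to the identity. For almost every $x\in V_0$, the point $Ox$ eventually lies in
the cube $A_1(x)$. By Fatou's lemma, the lower limit of the volume of the cell
of $Ox$ in $V$ is at least $2c_0$. By dominated convergence, $H_{S/h}(c_0)\to0$.
Choosing first a large $n$ and then $V$ close to $V_0$, we see that $G_j$
contains a neighbourhood of $V_0$.

\emph{The set $G_j'$.} On $V_0$ we have $\ell_{k+1}=\sum_{i\le k}a_i\ell_i$,
where the $a_i$ are nonzero rationals with a common denominator $Q$. On a nearby
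$V$ we have $\ell_{k+1}=\sum_{i\le k}(a_i+e_i)\ell_i$. Assume that
$\eta=\max_i|e_i|$ is positive.

Consider the $z\in(Q\Z)^k$ with $e_iz_i\ge0$ and $c/h\le|z_i|\le2c/h$ for all
$i$, where $c$ is small. For $h$ below a constant $h_1$ there are
$\gtrsim h^{-k}$ of them, and $h\langle e,z\rangle\asymp\eta$ for each. Take the
$k+1$ grid hyperplanes $\ell_i=hz_i$, $i\le k$, and
$\ell_{k+1}=h\langle a,z\rangle$. In the coordinates $y_i=\ell_i-hz_i$ they read
\[
y_1=0,\quad\dots,\quad y_k=0,\qquad
\sum_{i\le k}(a_i+e_i)y_i=-h\langle e,z\rangle.
\]
So they bound a simplex in $S$ of diameter $\asymp\eta$ and volume
$\asymp\eta^k$. Up to a null set, this simplex is a union of cells. The
simplices are disjoint if $h\ge C_2\eta$, for a constant $C_2$.

Let $X$ be uniform on $S$ and $m\equiv1$. Choose $n$ such that
$C_3\eta^k\le\sigma\le2C_3\eta^k$. If $C_3$ is large, then every simplex, and
every cube of side less than $C_2\eta$, has probability at most $\sigma/4$. By
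\eqref{eq:light}, $\Ex(\widetilde D_n)\gtrsim\min\{1,\sigma/h^k\}$ for all
$h\le h_1$. Together with \eqref{eq:bias}, this gives
$R_n(V)\gtrsim\sigma^{\rho(1)}$. Since $n\to\infty$ as $\eta\to0$, the set
$G_j'$ contains all $V$ with $\eta>0$ in some neighbourhood of $V_0$. These form
an open set with $V_0$ in its closure.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\begin{proof}
By comparing volumes, a ball of radius $O(h)$ meets $O(1)$ cells. Hence
\eqref{eq:inball} holds, and \eqref{eq:light} holds for any partition. Let $h_*$
and $\theta_*$ be given by \eqref{eq:balance} with $t=1+1/k$.

\emph{The case $h\ge h_*$.} Let $r=c\min\{h,1\}$ with a small $c$. Apply
\eqref{eq:inball} in $\R^d$ to a packing by balls of radius $\min\{h,1\}$. It
shows that a fixed fraction of any unit ball of $\R^d$ consists of points whose
$2r$-neighbourhood lies in one cell. Take the distribution \eqref{eq:tents},
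with the balls arranged in touching pairs of opposite sign. Given the rotation,
the point of contact of a pair is uniform on a unit ball. So each pair falls
into one cell with probability $\gtrsim1$, and the average risk is
$\gtrsim r^{1+\gamma}\gtrsim\sigma^{\rho(1+1/k)}$.

\emph{The case $h<h_*$.} Take $X$ uniform on $S$ and $m\equiv1$, and put
$s=c\theta_*$ with a small $c$. Let $V'$ be the rotated subspace and $X'$ the
moved input. Given $V'$, the vector $X'$ has a density on $\R^d$ that is bounded
from below on $\{\|x\|\le1/2\}$. This ball contains $\gtrsim h^{-d}$ cells. By
\eqref{eq:light}, it suffices to show that every cell $A$ satisfies
\begin{equation}\label{eq:corner}
\int_A\PROB\{\lambda(A\cap(x+V'))\le sh^k\}\,dx\gtrsim s^{1+1/k}h^d.
\end{equation}

By scaling, let $h=1$. The closure $\bar A$ is the intersection of halfspaces
that separate it from the $O(1)$ cells touching it. So it is a polytope with
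$O(1)$ facets. Generate $V'$ as $E\cap e^\perp$, where $E$ is a uniform $(k+1)$
dimensional subspace and $e$ is a uniform unit vector of $E$. Fix $E$, and fix a
translate of $E$ that passes within $1/(2\Gamma)$ of the centre of a ball of
radius $1/\Gamma$ in $A$. Its intersection $P$ with $\bar A$ is a polytope with
$O(1)$ vertices, diameter at most $\Gamma$ and $(k+1)$ dimensional volume
$\gtrsim1$.

For a small constant $c_1$, with probability at least $1/2$ we have
$|\langle e,y-y'\rangle|\ge c_1\|y-y'\|$ for all vertices $y,y'$ of $P$. On this
event let $y_0$ be the vertex that minimises $\langle e,\cdot\rangle$. By
convexity, $\langle e,y-y_0\rangle\ge c_1\|y-y_0\|$ for all $y\in P$. So for
$x\in y_0+\varepsilon(P-y_0)$, the section $\bar A\cap(x+V')$ lies within
distance $\varepsilon\Gamma/c_1$ of $y_0$. Its volume is at most $s$ if
$\varepsilon$ is a small multiple of $s^{1/k}$. These points $x$ form a subset
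of $P$ of volume $\gtrsim\varepsilon^{k+1}\asymp s^{1+1/k}$. Integrating over
the translates of $E$, and then over $E$, proves \eqref{eq:corner}.
\end{proof}

\end{document}
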